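# The Minimax Regret of Stochastic Bandits with ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of the stochastic bandit whose mean reward is a sum of $k$ unit-norm ReLU neurons on the unit sphere of $\mathbb R^d$. For $d\ge6$ and horizons $T\ge\mathrm{poly}(k,d)$, the rate is $d\sqrt T$ when $k\le d^{1/3}$, $(kd)^{3/4}\sqrt T$ when $d^{1/3}\le k\le d$, and $d\sqrt{kT}$ when $k\ge d$. The previous upper bound, due to Xu, Bastani, Goel and Bastani, is $\tilde O(kd\sqrt T)$ plus an exploration cost of order at least $k^{14}d^7$. It depends on an activation gap and requires separated neurons. Our algorithm needs neither condition, and its exploration cost is $\tilde O(k^6d^2)$. The matching lower bounds hold even for separated neurons.

## 1 Introduction

In a stochastic bandit, a learner chooses actions $x_1,\dots,x_T$, observes noisy values of an unknown reward function, and competes with the best fixed action. For linear rewards on the unit sphere of $\mathbb R^d$, the optimal regret is of order $d\sqrt T$ (Dani et al., 2008; Rusmevichientong & Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011). Less is known when the reward is a neural network. Analyses through the neural tangent kernel depend on an effective dimension (Zhou et al., 2020). For ReLU activations they give regret $\tilde O(T^{1-1/(2d)})$ (Kassraie & Krause, 2022).

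Xu et al. (2024) obtained a $\sqrt T$ rate for sums of $k$ unit-norm ReLU neurons. Their algorithm OFU-ReLU explores until the activation boundaries are roughly known, and then runs a linear bandit in dimension $2kd$. Its regret is

$$\tilde O\big(k^{14}d^3(\nu_*^{-8}\vee d^4)+kd\sqrt T\big),$$

where $\nu_*$ is the distance from the optimal action to the nearest activation boundary. The bound assumes that the neurons are separated by a constant. We know of no later improvement for this model, and of no lower bound that identifies the dependence on $k$.

**Contribution.** We show that the correct coefficient of $\sqrt T$ is

$$\Psi(k,d)=d+k^{1/2}d^{3/4}\min(k,d)^{1/4}\asymp\begin{cases}d,&k\le d^{1/3},\\ (kd)^{3/4},&d^{1/3}\le k\le d,\\ d\sqrt k,&k\ge d.\end{cases}$$

First, we give an algorithm, VE-ReLU, with regret $\tilde O(k^6d^2+\Psi(k,d)\sqrt T)$ and no gap or separation condition (Theorem 4.3). It compares activation patterns by estimating their optimal *values*, and it learns an accurate optimal *action* for only one of them. The leading term improves on $kd\sqrt T$ by a factor of order between $\sqrt k$ and $k$.

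Second, we prove that every policy has regret $\tilde\Omega(\Psi(k,d)\sqrt T)$ (Theorem 5.1). *Thus both transitions, at $k=d^{1/3}$ and at $k=d$, belong to the problem and not to the algorithm.*

Finally, we estimate every neuron, up to sign, at rate $(k^2d^2/n)^{1/3}$ from $n$ random samples, without separation (Theorem 3.2). The corresponding rate in Xu et al. (2024) is $(k^{13}d^3/n)^{1/8}$.

### 1.1 Other Related Work

Some restriction on the network is needed, since a ReLU with a bias can already force exponential sample complexity (Dong et al., 2021; Foster et al., 2021). Other structured rewards include polynomials (Huang et al., 2021) and single-index functions (Rajaraman et al., 2023; Dey et al., 2026). These classes do not contain ours.

From Xu et al. (2024) we take the plan of exploring and then linearizing, and the idea of absorbing unknown signs into linear features. Our second stage builds on phased elimination with optimal designs (Lattimore & Szepesvári, 2020, Chapters 21–22). Kong et al. (2020) showed for contextual bandits that estimators based on independent samples can find the optimal value before they can find a good policy. We use this idea to reduce regret. Moment tensors are a standard tool for learning ReLU networks (Zhong et al., 2017), including without separation (Chen et al., 2023).

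Our lower bounds use the difficulty of estimating an $\ell_1$ norm (Lepski et al., 1999; Cai & Low, 2011). One construction stores sign patterns by the projection rule for associative memories (Kanter & Sompolinsky, 1987), together with an elementary variant of a result of Odlyzko (1988). It also uses a continuous analogue of the Fourier decay of inner products that Rao & Yehudayoff (2018) proved on the discrete cube. We derive this analogue from the sharp Hausdorff–Young inequality (Beckner, 1975).

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $S^{d-1}$ for the unit sphere. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

**ReLU Neural Network.** For $\Theta=(\theta_1,\dots,\theta_k)$, let $f_\Theta(x)=\sum_{i}\max(\theta_i^\top x,0)$. Put $v_S=\sum_{i\in S}\theta_i$ for $S\subseteq[k]$, and $\bar\theta=v_{[k]}$. Then

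$$f_\Theta(x)=\max_Sv_S^\top x=\tfrac12\bar\theta^\top x+\tfrac12\sum_i|\theta_i^\top x|,\qquad F:=\max_{x\in S^{d-1}}f_\Theta(x)=\max_S\|v_S\|.\tag{1}$$

**Assumptions.** The upper bound uses one assumption.

**Assumption 2.1.** Every neuron has norm one.

Let $\mathcal F$ be the class of these networks. They satisfy $1\le F\le k$. Xu et al. (2024) also require $\|\theta_i\pm\theta_j\|\ge\alpha_0$ for $i\ne j$. Let $\mathcal F^{\rm sep}\subset\mathcal F$ be the subclass with $\alpha_0=1/(10k)$.

**ReLU Bandit.** In round $t$ the learner chooses $x_t\in S^{d-1}$ and observes $y_t=f_{\Theta^*}(x_t)+\xi_t$. The noise is i.i.d., centered and $\sigma$-subgaussian, and we take $\sigma\ge1$. The learner knows $k$, $\sigma$, $d\ge2$ and $T\ge2$. Its regret is $R_T=\sum_{t\le T}(F-f_{\Theta^*}(x_t))$.

## 3 Parameter Estimation for ReLU Neural Networks

By (1), a network is determined by $\bar\theta$ and its neurons up to sign and order. We therefore define

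$$\Delta(\Theta,\Theta')=\min_{\varsigma}\max_i\min_\pm\|\theta_i\pm\theta'_{\varsigma(i)}\|,\qquad D(\Theta,\Theta')=k\Delta(\Theta,\Theta')+\|\bar\theta-\bar\theta'\|,$$

where $\varsigma$ ranges over permutations of $[k]$.

**Proposition 3.1.** *Let $\Theta,\Theta'\in\mathcal F$, $h=f_\Theta-f_{\Theta'}$ and $D=D(\Theta,\Theta')$. For $x$ uniform on $S^{d-1}$,*

$$\|h\|_\infty\le D/2,\qquad \mathbb E\,h(x)^2\ge\lambda D^3,\qquad\text{where }\lambda=\frac{c}{k^4d\log^{3/2}(2k)}\le1.$$

The proof is in Appendix A. If the neurons cannot be matched, Hall's theorem gives a set of neurons with too few partners. The deficit is at least one, and it is visible in every sufficiently high even moment, however the neurons cluster.

Given $n$ uniformly sampled actions, let $\hat\Theta$ minimize the squared error over networks whose neurons lie in a fixed $1/(kn)$-net of $S^{d-1}$ with at most $(3kn)^d$ points.

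**Theorem 3.2.** *Let $\Theta^*\in\mathcal F$ and $\epsilon,\delta\in(0,1]$. If*

$$n\ge9\sigma^2\lambda^{-1}\epsilon^{-3}\big(kd\log(3kn)+\log(6/\delta)\big),\tag{2}$$

*then $D(\hat\Theta,\Theta^*)\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix B. In particular, $\Delta(\hat\Theta,\Theta^*)=\tilde O((\sigma^2k^2d^2/n)^{1/3})$ once $n$ exceeds $\tilde O(\sigma^2k^5d^2)$.

## 4 Algorithms for ReLU Bandits

### 4.1 Algorithm Design

Xu et al. (2024) showed that the gap $\nu_*$ is positive. It also has a uniform lower bound.

**Proposition 4.1.** *Let $\Theta\in\mathcal F$ and $\|v_S\|=F$. Then $\theta_i^\top v_S\ge\frac12$ for $i\in S$, and $\theta_i^\top v_S\le-\frac12$ for $i\notin S$. Hence every optimal action satisfies $|\theta_i^\top x^*|\ge1/(2k)$ for all $i$.*

*Proof.* Expand $\|v_S-\theta_i\|^2\le\|v_S\|^2$ for $i\in S$, and $\|v_S+\theta_i\|^2\le\|v_S\|^2$ for $i\notin S$. By (1), every optimal action equals $v_S/F$ for such a set $S$. ∎

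Suppose that $D(\hat\Theta,\Theta^*)\le1/100$. Reorder the true neurons and change their signs to obtain $w_1,\dots,w_k$ with $\|w_i-\hat\theta_i\|\le\Delta(\hat\Theta,\Theta^*)$. For a *pattern* $s\in\{\pm1\}^k$, put

$$v_s=\tfrac12\Big(\sum_i\theta_i^*+\sum_is_iw_i\Big),\qquad\hat v_s=\tfrac12\Big(\sum_i\hat\theta_i+\sum_is_i\hat\theta_i\Big).$$

The vectors $v_s$ are the subset sums of $\Theta^*$. Fix $s^*$ with $\|v_{s^*}\|=F$. The learner can compute

$$\hat F=\max_s\|\hat v_s\|,\qquad\mathcal S_1=\{s:\ s_i\hat\theta_i^\top\hat v_s\ge0.4\text{ for all }i\}.$$

**Lemma 4.2.** *If $D(\hat\Theta,\Theta^*)\le1/100$, then $s^*\in\mathcal S_1$, $|\mathcal S_1|\le(4k)^{\min(k,d)}$, and $\|\hat v_s-v_s\|\le1/200$ for all $s$. If $s\in\mathcal S_1$ and $\|z-v_s\|\le1/4$, then $z\neq0$ and*

$$f_{\Theta^*}(z/\|z\|)=v_s^\top z/\|z\|=\langle\phi(s,z),W\rangle,$$

*where $\phi(s,z)=(1,s)\otimes z/\|z\|$ and $W=\frac12(\sum_i\theta^*_i,w_1,\dots,w_k)\in\mathbb R^{(k+1)d}$.*

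**Challenges.** Each pattern is now a linear bandit with optimal value $\|v_s\|$. Knowing $v_s$ to accuracy $\rho$ gives an action within $O(\rho^2/F)$ of that value. Two independent estimates do better for the value itself. Their inner product determines $\|v_s\|$ to accuracy $\tilde O(\sqrt{\min(k,d)/d}\cdot\rho^2/F)$, simultaneously for all candidates. We can therefore select a pattern while its action is still inaccurate, and refine that action in dimension $d$.

### 4.2 VE-ReLU Algorithm

The name stands for value elimination. Set

$$L=\min(k,d)\log(4k)+\log(8T^2),\quad\beta=\sqrt{\frac L{d+L}},\quad\rho_\ell=2^{-\ell-2},\quad\rho_*^2=\sigma\hat F\sqrt{\frac{kd(d+L)}{\beta T}}.$$

**Algorithm 1 (VE-ReLU).** Stop when $T$ rounds have been played.

* **Exploration.** Play $t_0$ uniform actions, where $t_0$ is the least $n$ satisfying (2) with $\epsilon=1/100$ and $\delta=1/T$. Compute $\hat\Theta$, $\hat F$ and $\mathcal S_1$. Set the centers $c_s=\hat v_s$.
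* **Elimination.** For $\ell=1,2,\dots$:
  1. Let $\Phi_\ell=\{\phi(s,z):s\in\mathcal S_\ell,\ \|z-c_s\|\le\rho_\ell\}$. Let $d_\ell$ be the dimension of its span, and $\mu_\ell$ an optimal design on it (Lemma E.1).
  2. Put $n_\ell=256\sigma^2\hat F^2d_\ell(d+L)/\rho_\ell^4$. For each support point $\phi=\phi(s,z)$, play $z/\|z\|$ exactly $\lceil n_\ell\mu_\ell(\phi)\rceil$ times.
  3. From these rounds, compute the minimum-norm least-squares estimate $\tilde W$. Define $\tilde v_s$ by $\tilde v_s^\top u=\langle(1,s)\otimes u,\tilde W\rangle$.
  4. Repeat steps 2–3 with new rounds to obtain $\tilde v_s'$. Put $Q_s=\tilde v_s^\top\tilde v_s'$.
  5. Set $c_s=\tilde v_s$ and $\mathcal S_{\ell+1}=\{s\in\mathcal S_\ell:Q_s\ge\max_{s'\in\mathcal S_\ell}Q_{s'}-\beta\rho_\ell^2\}$.
  6. If $\rho_\ell\le\rho_*$, keep only one element of $\mathcal S_{\ell+1}$.

If a step is undefined, play arbitrarily from then on. This happens only on the failure event of the analysis.

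**Theorem 4.3.** *For every $\Theta^*\in\mathcal F$, VE-ReLU satisfies*

$$R_T\le C\sigma\,\Psi(k,d)\sqrt{T\log(kT)}+\tilde O(\sigma^2k^6d^2)$$

*with probability at least $1-2/T$, and also in expectation.*

*Proof Sketch.* Exploration costs $kt_0=\tilde O(\sigma^2k^6d^2)$. The phases before a pattern is selected cost about $\sigma^2Fkd(d+L)/\rho_*^2$. The selected pattern loses $O(\beta\rho_*^2/F)$ per round, and our choice of $\rho_*$ balances these two terms. The later phases have $d_\ell=d$ and add $\tilde O(\sigma d\sqrt T)$. ∎

The full proof is in Appendix C.

## 5 Lower Bounds for ReLU Bandits

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ such that the following holds. Let $k\ge1$, $d\ge6$ and $T\ge(kd)^{C_0}$, and let the noise be standard Gaussian. Every policy satisfies*

$$\sup_{\Theta^*\in\mathcal F^{\rm sep}}\mathbb E R_T\ \ge\ \frac{c\,\Psi(k,d)\sqrt T}{\log^3(kd)}.$$

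Together with Theorem 4.3, this shows that the minimax regret is $\tilde\Theta(\Psi(k,d)\sqrt T)$ in this range, over both $\mathcal F$ and $\mathcal F^{\rm sep}$.

*Proof Sketch.* The term $d\sqrt T$ follows from the usual argument for linear bandits. For the other regimes we start from a network with $\tilde\Theta(k)$ groups of optimal actions, and perturb it at random.

When $k\ge d$, the value of group $j$ is governed by $\|a_j\|_1$ for a Gaussian vector $a_j$. We multiply the prior density by $\prod_i(1-\cos(\omega a_{j,i}))$, with $\omega^2\asymp\log k$. This raises $\|a_j\|_1$ by a fraction of order $\omega^{-2}$. The posterior is too smooth for the learner to notice the oscillation.

When $k\le d$, the value is governed by $\sum_i|a_j^\top b_i|$, where all the vectors are unknown and have dimension of order $d$. We put the oscillation on these inner products. Under any low-regret policy, $a_j$ and $b_i$ have posterior densities at most $C^d$ at their true values, with good probability. The sharp Hausdorff–Young inequality then shows that the oscillation remains hidden. ∎

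The full proof is in Appendix D.

## 6 Conclusion

For sums of unit-norm ReLU neurons, we have identified the long-horizon minimax regret in $k$, $d$ and $T$, up to logarithms. Up to $d^{1/3}$ neurons cost no more, in the leading term, than a linear bandit.

Several questions remain. We do not claim that the exploration cost $k^6d^2$ is optimal, and we have not optimized the constants in the lower bound. Our guarantees are statistical, since the least-squares step and the enumeration of patterns may take exponential time. Neurons with arbitrary norms need a different argument, because the uniform gap of Proposition 4.1 is then lost.

## Appendix A. Proof of Proposition 3.1

The bound on $\|h\|_\infty$ follows from (1). We prove the lower bound in three steps.

**Step 1.** For unit vectors $u,u'$ with inner product $\rho$ and $g\sim N(0,I_d)$, the arc-cosine formula (Cho & Saul, 2009) gives

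$$\mathbb E|u^\top g||u'^\top g|=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)=\sum_{n\ge0}c_n\rho^{2n}.$$

The second derivative of this function is $\frac2\pi(1-\rho^2)^{-1/2}$. Hence, for $n\ge1$,

$$c_n=\frac2\pi\binom{2n-2}{n-1}\frac{4^{1-n}}{2n(2n-1)}\ge cn^{-5/2}.$$

Put $u_i=\theta_i^{\otimes n}$ and $M_n=\sum_iu_iu_i^\top$, and define $u_i'$ and $M_n'$ likewise. The odd and even parts of $h$ are orthogonal. Homogeneity gives $\mathbb Eh(x)^2=\mathbb Eh(g)^2/d$. Therefore

$$4d\,\mathbb Eh(x)^2=\|\bar\theta-\bar\theta'\|^2+\sum_{n\ge1}c_n\|M_n-M_n'\|_{\rm F}^2.\tag{3}$$

**Step 2.** Suppose that $\Delta=\Delta(\Theta,\Theta')>0$. Join $i$ to $j$ when $\min_\pm\|\theta_i\pm\theta_j'\|<\Delta$. This bipartite graph has no perfect matching. By Hall's theorem, some $S\subseteq[k]$ has a neighborhood $N$ with $|N|\le|S|-1$.

For $i\in S$ and $j\notin N$ we have $|\theta_i^\top\theta_j'|\le1-\Delta^2/2$. For $n\ge n_0:=\lceil\Delta^{-2}\log(16k^3)\rceil$, it follows that $(u_i^\top u_j')^2\le1/(16k^3)$.

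Let $A=\sum_{i\in S}u_iu_i^\top$ and $P=A(A+I/(4k))^{-1}$. Then $0\preceq P\preceq I$, $P\preceq4kA$ and $\|P\|_{\rm F}^2\le k$. Apply $a^2/(a+\frac1{4k})\ge a-\frac1{4k}$ to the at most $k$ nonzero eigenvalues of $A$. This gives

$$\operatorname{tr}(PM_n)\ge\operatorname{tr}(PA)\ge|S|-\tfrac14.$$

For $j\notin N$ we have $u_j'^\top Pu_j'\le4k\,u_j'^\top Au_j'\le1/(4k)$. Hence $\operatorname{tr}(PM_n')\le|N|+\frac14\le|S|-\frac34$. By Cauchy–Schwarz, $\|M_n-M_n'\|_{\rm F}^2\ge1/(4k)$.

**Step 3.** Sum over $n\ge n_0$ in (3). Since $\Delta\le\sqrt2$ and $\|\bar\theta-\bar\theta'\|\le2k$,

$$4d\,\mathbb Eh(x)^2\ge\frac{\|\bar\theta-\bar\theta'\|^3}{2k}+\frac{c(k\Delta)^3}{k^4\log^{3/2}(2k)}.$$

This also holds when $\Delta=0$, and it implies the claim. ∎

## Appendix B. Proof of Theorem 3.2

For a network $\Theta$ in the net, put $h=f_\Theta-f_{\Theta^*}$ and $D=D(\Theta,\Theta^*)$. The estimator minimizes $Z(\Theta)=\sum_t(h(x_t)^2-2\xi_th(x_t))$.

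Some network $\Theta^\circ$ in the net has $\|h\|_\infty\le1/n$. With probability at least $1-\delta/2$,

$$Z(\Theta^\circ)\le1/n+2\sigma\sqrt{2\log(2/\delta)/n}\le4\sigma^2.$$

Now let $D>\epsilon$. Subgaussianity, the inequality $e^{-y}\le1-y/(1+y)$ for $y\ge0$, and Proposition 3.1 give

$$\mathbb Ee^{-Z(\Theta)/(4\sigma^2)}\le\big(\mathbb Ee^{-h(x)^2/(8\sigma^2)}\big)^n\le\exp\Big(-\frac{n\lambda D^3}{8\sigma^2+D^2}\Big)\le\exp\Big(-\frac{n\lambda\epsilon^3}{9\sigma^2}\Big).$$

The last step uses that $D^3/(8\sigma^2+D^2)$ is increasing in $D$. By Markov's inequality, the probability that some such $\Theta$ has $Z(\Theta)\le4\sigma^2$ is at most $e(3kn)^{kd}e^{-n\lambda\epsilon^3/(9\sigma^2)}\le\delta/2$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Proof of Lemma 4.2

The definitions give $\|v_s-\hat v_s\|\le D/2\le1/200$. Since $\|v_s\|\le k$, they also give $|w_i^\top v_s-\hat\theta_i^\top\hat v_s|\le0.02$.

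Flipping $s_i$ changes $v_s$ by $-s_iw_i$. As in Proposition 4.1, this yields $s_i^*w_i^\top v_{s^*}\ge1/2$, so $s^*\in\mathcal S_1$.

The points $\hat v_s$ with $s\in\mathcal S_1$ are $0.8$-separated and lie in a ball of radius $k$. A volume comparison gives $|\mathcal S_1|\le(4k)^d$. Also $|\mathcal S_1|\le2^k$.

Finally, if $s\in\mathcal S_1$ and $\|z-v_s\|\le1/4$, then $s_iw_i^\top z\ge0.38-0.25>0$ for every $i$. The formula for the reward follows from (1). ∎

### C.2 Proof of Theorem 4.3

Exploration succeeds with probability at least $1-1/T$. Condition on this event, so that $|\hat F-F|\le1/200$.

**Step 1.** We show inductively that, at the start of phase $\ell$, $\|c_s-v_s\|\le\rho_\ell$ for all $s\in\mathcal S_\ell$. This holds for $\ell=1$. When it holds, Lemma 4.2 shows that the linear model is exact throughout the phase, because $2\rho_\ell\le1/4$.

Condition on the past and fix $s\in\mathcal S_\ell$. Write $\rho=\rho_\ell$, $e=\tilde v_s-v_s$ and $e'=\tilde v_s'-v_s$. The span of $\Phi_\ell$ contains $(1,s)\otimes z$ for every $z\in\mathbb R^d$. Hence $e^\top z=\sum_t\alpha_t(z)\xi_t$, with a coefficient vector $\alpha(z)$ that is linear in $z$.

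If $\|z-c_s\|\le\rho$, then $\|z\|\le2\hat F$, and Lemma E.1 gives

$$\sigma\|\alpha(z)\|\le2\hat F\sigma\sqrt{d_\ell/n_\ell}=\frac{\rho^2}{8\sqrt{d+L}}=:\tau.$$

This applies to $z=v_s$. Applying it to $c_s\pm\rho u$ and subtracting shows that $e^\top u$ is $(\tau/\rho)$-subgaussian for every unit vector $u$. The same statements hold for $e'$, which is independent of $e$.

Use a $1/2$-net of size $5^d$ to bound the norms, and condition on $e$ to bound $e^\top e'$. With probability at least $1-8e^{-L}$,

$$|e^\top v_s|,\,|e'^\top v_s|\le\tau\sqrt{2L},\qquad\|e\|,\,\|e'\|\le\frac{4\tau\sqrt{d+L}}\rho=\frac\rho2,\qquad|e^\top e'|\le\frac\tau2\sqrt{2L}.$$

These inequalities continue the induction. They also give

$$\big|Q_s-\|v_s\|^2\big|\le4\tau\sqrt L=\beta\rho_\ell^2/2.\tag{4}$$

There are at most $T$ phases, so the total failure probability is at most $8T|\mathcal S_1|e^{-L}\le1/T$.

**Step 2.** Let $\ell_*$ be the first index with $\rho_\ell\le\rho_*$. By (4), $s^*\in\mathcal S_\ell$ for all $\ell\le\ell_*$. For these $\ell$, every $s\in\mathcal S_{\ell+1}$ satisfies

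$$F^2-\|v_s\|^2\le2\beta\rho_\ell^2.\tag{5}$$

An action $x=z/\|z\|$ played for pattern $s$ in phase $\ell$ has

$$f_{\Theta^*}(x)^2=\|v_s\|^2-\operatorname{dist}(v_s,\mathbb Rz)^2\ge\|v_s\|^2-4\rho_\ell^2.$$

Since $f_{\Theta^*}\ge0$, its regret is at most

$$\big(F^2-\|v_s\|^2+4\rho_\ell^2\big)/F.\tag{6}$$

**Step 3.** Phase $\ell$ has at most $2(n_\ell+d_\ell^2)$ rounds, and $d_\ell\le2kd$. Each round has regret at most $k$. Exploration and phase 1 therefore cost $\tilde O(\sigma^2k^6d^2)$.

For $2\le\ell\le\ell_*$, (5) and (6) bound the regret per round by $12\rho_\ell^2/F$. Since $\rho_\ell>\rho_*/2$ in these phases, they cost at most

$$C\sigma^2Fkd(d+L)/\rho_*^2+Ck^2d^2.$$

For $\ell>\ell_*$ one pattern remains, so $d_\ell=d$. These phases cost at most

$$\frac{2\beta\rho_*^2T}F+Cd^2+C\sum_\ell\min\Big\{\frac{T\rho_\ell^2}F,\frac{\sigma^2Fd(d+L)}{\rho_\ell^2}\Big\}.$$

The last sum splits into two geometric series and is at most $C\sigma\sqrt{d(d+L)T}$. Substituting $\rho_*$ gives

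$$R_T\le C\sigma\sqrt T\Big(\sqrt{kd}\,\big(L(d+L)\big)^{1/4}+\sqrt{d(d+L)}\Big)+\tilde O(\sigma^2k^6d^2).$$

Now use $L\le C\min(k,d)\log(kT)$. The failure event adds at most $2k$ to the expected regret. ∎

## Appendix D. Proof of Theorem 5.1

Fix a policy and let $R=\sup_{\mathcal F^{\rm sep}}\mathbb ER_T$. For large absolute constants $k_0,d_0$, we prove three bounds.

* **(a)** $R\ge(d-2)\sqrt T/256$.
* **(b)** If $k\ge k_0$, then $R\ge c\min(k,d)\sqrt{kT}/\log^3k$.
* **(c)** If $d\ge d_0$ and $d^{1/3}\le k\le d$, then $R\ge c(kd)^{3/4}\sqrt T/\log^2d$.

Part (b) proves the theorem for $k\ge\max(d,k_0)$, and (c) proves it in its own range. In all other cases $\Psi\le Cd$, and (a) applies.

Call a quantity *negligible* if it is at most $(kd)^CT^{-c}$. By the choice of $C_0$, such a quantity is smaller than any prescribed inverse polynomial in $kd$.

### D.1 Proof of Part (a)

Place $k$ unit vectors in a plane, at angles $l/(8k)$ for $0\le l<k$. Let $q=d-2$ and $\tau^2=k/(8\sqrt T)$. Replace $\theta_1$ by $\sqrt{1-q\tau^2}\,\theta_1+\tau z$, where $z\in\{\pm1\}^q$ lies in the remaining coordinates.

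Since $\tau$ is negligible, the network is in $\mathcal F^{\rm sep}$ and its neurons are within $1/4$ of each other. Hence $F=\|\bar\theta\|\in[k/2,k]$ does not depend on $z$, and $x^*=\bar\theta/F$. If $\theta_i^\top x\ge0$ for all $i$, the regret of $x$ is $F\|x-x^*\|^2/2$. Otherwise $f(x)\le k/4\le F/2$. In both cases the regret is at least $F\|x-x^*\|^2/8$.

We may assume that $R\le q\sqrt T/32$. Flipping $z_i$ changes $f(x)$ by at most $2\tau|x_i|$. The resulting Kullback–Leibler divergence, averaged over $i$, is at most

$$\frac{2\tau^2}q\,\mathbb E\sum_t\sum_{i\le q}x_{t,i}^2\le\frac{2\tau^2}q\Big(\frac{16R}F+\frac{2Tq\tau^2}{F^2}\Big)\le\frac12.$$

For uniform $z$ and $i$, Pinsker's inequality gives $\mathbb P(z_ix_{t,i}\le0)\ge1/4$. Thus $R\ge T\cdot\frac F8\cdot\frac{q\tau^2}{4F^2}\ge q\sqrt T/256$. ∎

### D.2 Base Networks

Parts (b) and (c) perturb a known network $\Theta^0\in\mathcal F$, with reward $f_0$, subset sums $v_S^0$ and value $F_0$. Call $S$ *optimal* if $\|v_S^0\|=F_0$, and let $S(x)=\{i:\theta_i^{0\top}x>0\}$. The base has *gap* $\kappa\in(0,1]$ if every set $S(x)$ is either optimal or satisfies $\|v^0_{S(x)}\|^2\le F_0^2-\kappa$.

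We build bases from the following blocks, placed in orthogonal subspaces. Squared norms add over blocks, so the gap can be checked in each block separately.

* **Padding.** Take at most $k$ unit vectors in a plane, at angles $l/(8k)$. The full set is optimal, and every other subset loses at least $1$ in squared norm. This block brings the number of neurons up to exactly $k$.
* **Polygon.** Take $K$ equally spaced unit vectors in a plane, with $K\ge3$ odd. Every nonempty activation set is an arc of $(K\pm1)/2$ neurons. The vectors sum to zero, so all these arcs have the same norm. By Proposition 4.1 they are exactly the optimal sets. The gap is $1$.
* **Switches.** Take unit vectors $u_l$, and orthonormal vectors $e_l$ orthogonal to all of them. Switch $l$ is the pair $\pm\alpha u_l+e_l/\sqrt8$, where $\alpha^2=7/8$. If a set contains both or neither neuron of a switch, choosing the better single neuron increases its squared norm by at least $1/2$. A set with one neuron per switch, with signs $s$, has squared norm $\alpha^2\|\sum_ls_lu_l\|^2$ plus a constant.

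Every such base has separation at least $1/(9k)$.

Put $\kappa'=\kappa/(100k)$ and $\bar R=200R+\sqrt T$. By (a), $\bar R\le264R$, so it suffices to bound $\bar R$ from below. Call $x$ *regular* if $S(x)$ is optimal and $\|F_0x-v^0_{S(x)}\|\le1/4$. Call a network $\Theta$, whose neurons need not have norm one, *admissible* if

$$\sum_i\|\theta_i-\theta_i^0\|\le\frac{\kappa'}2\qquad\text{and}\qquad\sum_i\big|\|\theta_i\|-1\big|\le\frac1{100\sqrt T}.$$

**Lemma D.1.** *Let $\Theta$ be admissible. Then $F_0/2\le F\le2F_0$, and:*

1. *every regular $x$ has $f_\Theta(x)=v_{S(x)}^\top x$;*
2. *every other action has regret greater than $\kappa'$;*
3. *$\mathbb P_\Theta(R_T>\bar R)\le1/100$.*

*Proof.* We have $\|f_\Theta-f_0\|_\infty\le\kappa'$, which gives the bounds on $F$. For regular $x$, Proposition 4.1 gives $|\theta_i^{0\top}x|\ge1/(4k)$. The perturbation therefore changes no activation, which proves 1.

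If $x$ has regret at most $\kappa'$, then $f_0(x)\ge F_0-3\kappa'$. Thus $\|v^0_{S(x)}\|^2\ge F_0^2-6k\kappa'>F_0^2-\kappa$, and $S(x)$ is optimal. Moreover, $\|F_0x-v^0_{S(x)}\|^2=2F_0(F_0-f_0(x))\le1/16$. This proves 2.

Normalizing the neurons gives a network in $\mathcal F^{\rm sep}$ and changes the reward by at most $1/(100\sqrt T)$. The law of the interaction changes by at most $1/200$ in total variation. The regret of any action sequence changes by at most $\sqrt T$. Markov's inequality for the normalized network proves 3. ∎

We will divide the optimal sets into groups. Let $N_j$ count the regular rounds with $S(x_t)$ in group $j$. Say that $\Theta$ *favors $j$ by $\epsilon$* if it is admissible and $\|v_S\|\le F-\epsilon$ for all optimal sets $S$ outside group $j$. An advantage of $\Gamma$ in squared norm gives $\epsilon=\Gamma/(4F_0)$. Our values of $\epsilon$ are negligible, so Lemma D.1 yields

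$$R_T\ge\epsilon(T-N_j).\tag{7}$$

Below, $m_0=\sqrt{2/\pi}$, and $\gamma_\omega$ is the law with density proportional to $(1-\cos\omega y)e^{-y^2/2}$.

### D.3 Proof of Part (b)

**Step 1: construction.** Let $K$ be the largest odd integer at most $k/2$, and put

$$J=\lfloor K/4\rfloor,\qquad m=\min\{\lfloor k/4\rfloor,\lfloor(d-4)/2\rfloor\}.$$

The base consists of a polygon $(p_l)_{l\in\mathbb Z_K}$, $m$ switches with orthonormal $u_i$, and padding. It has gap $1/2$. Identify the span of the $u_i$ with $\mathbb R^m$. Given $a_1,\dots,a_J\in\mathbb R^m$, put $a_l=0$ for the other indices. Replace $p_l$ by

$$p_l+\tau(a_l-a_{l-1}),\qquad\tau=F_0\sqrt{J/(8T)}.$$

The perturbations are orthogonal to $p_l$. Hence the network is admissible whenever all entries of the $a_j$ are at most $k$ in absolute value. Call such parameters *bounded*.

The sum over the arc $\{l'+1,\dots,l\}$ changes by $\tau(a_l-a_{l'})$. For an optimal arc, at most one of $l,l'$ lies in $[J]$. Assign the set to that group, or to group $0$ if there is none. The largest squared norm in group $j\ge1$ is

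$$F_0^2+2\alpha\tau\|a_j\|_1+\tau^2\|a_j\|^2,\tag{8}$$

and in group $0$ it is $F_0^2$. A regular action in group $j\ge1$ has mean reward $f_0(x)\pm\tau a_j^\top x$, with a known sign. It also satisfies $|u_i^\top x|\le2/F_0$ for all $i$.

**Step 2: a linear experiment.** We may assume that $\bar R\le kd\sqrt T$. Define the *ideal* experiment by changing the mean reward of irregular actions to $f_0(x)$. We claim:

> If bounded parameters favor $j$ by $\epsilon$, and $N_j\le T/2$ has probability greater than $1/50$ in the ideal experiment, then $\bar R\ge\epsilon T/2$.

Suppose that $\bar R<\epsilon T/2$. In the real experiment, (7) and Lemma D.1 show that, with probability at least $0.99$, $N_j>T/2$ and at most $\bar R/\kappa'$ rounds are irregular. Stop both experiments just before this number would be exceeded. The divergence between the stopped experiments is at most $(\bar R/\kappa')\|f_\Theta-f_0\|_\infty^2$. This is negligible, because $\tau^2\le k^3/T$. The same event therefore has ideal probability at least $0.98$, a contradiction.

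We now work in the ideal experiment. Let $C_1$ be a large constant.

**Step 3: the case $m<C_1\log^3k$.** With all $a_j=0$, choose $j\in[J]$ such that $\mathbb EN_j\le T/J$. Changing $a_j$ to $u_1/2$ gives divergence at most $\tau^2T/(2F_0^2J)=1/16$. So $N_j\le T/2$ still has probability at least $1/4$.

By (8), the new network favors $j$ by $\alpha\tau/(4F_0)$. Step 2 gives $\bar R\ge c\sqrt{kT}$, which proves (b) in this case.

**Step 4: the case $m\ge C_1\log^3k$.** Draw all entries of $a_1,\dots,a_J$ independently from $N(0,1)$. For some $j\in[J]$, the event $\mathcal A=\{N_j\le2T/J\}$ has probability at least $1/2$.

Given the history and all other entries, $a_{j,i}$ is Gaussian. On $\mathcal A$ its precision is at most $1+4\tau^2N_j/F_0^2\le2$. The conditional mean of $\cos(\omega a_{j,i})$ is then at most $e^{-\omega^2/4}$.

Take $\omega^2=8\log k$ and $\Lambda=\prod_{i\le m}(1-\cos\omega a_{j,i})$. Removing one factor at a time gives

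$$\mathbb E[\mathbf 1_{\mathcal A}\Lambda]\ge(1-k^{-2})^m\,\mathbb P(\mathcal A)\ge0.4.$$

Since $\mathbb E\Lambda\le1$, the event $\mathcal A$ has probability at least $0.4$ when the entries of $a_j$ are drawn from $\gamma_\omega$ instead.

Under this prior, Lemma E.2 and subgaussian concentration show that, with probability at least $0.9$, the parameters are bounded and

$$\|a_j\|_1\ge mm_0+\frac m{2\omega^2}-C\sqrt m,\qquad\max_{j'\ne j}\|a_{j'}\|_1\le mm_0+C\sqrt{m\log k}.$$

For large $C_1$, the difference of these bounds is at least $m/(4\omega^2)$. By (8), the network then favors $j$ by $\tau m/(16\omega^2F_0)$. Some parameter value therefore satisfies the hypothesis of Step 2, and $\bar R\ge cm\sqrt{kT}/\log k$. ∎

### D.4 Proof of Part (c)

Here the perturbations have size of order $T^{-1/4}$. Irregular actions are therefore informative, and the argument must cover nonlinear observations. The three lemmas used below are proved in Sections D.5–D.7.

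**Step 1: the base.** Let $J$ be the largest power of two at most $k/(100\log d)$. Put $K=4J$ and $q=d-4K-2$. For large $d$,

$$q\ge d/2,\qquad5K\log d\le q,\qquad K\ge k/(50\log d)\ge d^{1/4}.$$

**Lemma D.2.** *There is a matrix $X\in\{\pm1\}^{K\times J}$, with columns $\chi_j$, whose first $J$ rows form a Hadamard matrix and which has the following property. Every $s\in\{\pm1\}^K$ other than the $\pm\chi_j$ has squared distance at least $1/(2J^2)$ from the column space of $X$.*

Let $\Pi$ be the projection onto this column space. Choose unit vectors $u_1,\dots,u_K$ with the positive definite Gram matrix $I+\frac12(\Pi-\operatorname{diag}\Pi)$. For $s\in\{\pm1\}^K$,

$$\Big\|\sum_ls_lu_l\Big\|^2=K+\tfrac12\big(K-J-\|s-\Pi s\|^2\big).$$

Let $u_{K+1},\dots,u_{2K}$ be orthonormal and orthogonal to these vectors. The base consists of the $2K$ resulting switches and padding. It has gap $1/(5J^2)$ and leaves a subspace $\mathbb R^q$ unused. Its optimal sets have signs $(\pm\chi_j,z)$ with $z\in\{\pm1\}^K$. The index $j$ defines the group.

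**Step 2: the prior.** Draw $g_1,\dots,g_{2K}$ independently from $N(0,I_q)$. Let $\zeta_l$ be $\min(\|g_l\|^2,2q)$, rounded down to a multiple of $d^{-4}$. Put

$$\tau^2=qF_0/\bar R\le d^2/\sqrt T.$$

Set $\tau_l=\tau$ for $l\le K$ and $\tau_l=\eta\tau$ for $l>K$, where $\eta\in(0,1]$ is chosen in Lemma D.4. Replace switch $l$ by

$$\pm(\alpha u_l+\tau_lg_l)+\sqrt{1/8-\tau_l^2\zeta_l}\;e_l.\tag{9}$$

If all $\|g_l\|^2\le2q$, each norm is within $\tau^2d^{-4}$ of one, and the network is admissible.

Let $A$ be the matrix with rows $g_1,\dots,g_K$, and $B$ the matrix with rows $b_i=g_{K+i}$. Put $a_j=A^\top\chi_j/\sqrt K$. Up to a term common to all optimal sets, the set with signs $(\pm\chi_j,z)$ has squared norm

$$\tau^2\Big(K\|a_j\|^2\pm2\eta\sqrt K\,z^\top Ba_j+\eta^2\|B^\top z\|^2\Big).\tag{10}$$

Write each reward as $y_t=y_t^A+y_t^B$. Here $y_t^B$ is the output of the last $K$ switches and $y_t^A$ is the output of the other neurons, each with independent $N(0,1/2)$ noise. The policy sees only the sum.

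Let $H$ consist of all the $\zeta_l$, $x_t$, $y_t^A$ and $y_t^B$. The likelihood factorizes, so $A$ and $B$ are independent given $H$. We write $p(\cdot\mid\cdot)$ for conditional Lebesgue densities, and $b_{-i}$ for all rows of $B$ except the $i$th.

**Lemma D.3.** *There is an absolute constant $M\ge1$ such that, for every $\eta\in(0,1]$, some $j\in[J]$ satisfies $\mathbb P(G)\ge0.7$, where*

$$G=\big\{N_j\le T/2,\quad p(a_j\mid H)\le M^q,\quad p(b_i\mid H,b_{-i})\le M^q\text{ for all }i\big\}.$$

**Step 3: hiding an advantage.** Take $\omega^2=1600(2M)^4\log d$, which is at most $q$ for large $d$. For the index $j$ of Lemma D.3, put

$$\Lambda_i=\prod_{i'\le i}\big(1-\cos(\omega a_j^\top b_{i'}/\sqrt q)\big).$$

Given $A$, the factors are independent and have mean at most one. Hence $\mathbb E[\Lambda_i\mid A]\le1$.

Condition on $(H,b_{-i})$. Then $a_j$ and $b_i$ are independent, with densities $p(\cdot\mid H)$ and $p(\cdot\mid H,b_{-i})$. Write $G=G_A\cap G_B$, where $G_A$ consists of the first two conditions. Define

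$$P(a_j)=\mathbf 1_{G_A}\Lambda_{i-1}\,p(a_j\mid H),\qquad Q(b_i)=\mathbf 1_{G_B}\,p(b_i\mid H,b_{-i}).$$

Under the conditioning, $P$ depends only on $a_j$ and $Q$ only on $b_i$. Both are at most $(2M)^q$, since $\Lambda_{i-1}\le2^K\le2^q$. Apply Lemma E.3 and average over $(H,b_{-i})$:

$$\big|\mathbb E[\mathbf 1_G\Lambda_i]-\mathbb E[\mathbf 1_G\Lambda_{i-1}]\big|\le d^{-2}\big(1+\mathbb E[\mathbf 1_G\Lambda_{i-1}]\big)\le2d^{-2}.$$

Let $\mathbb P'$ be the measure with density $\Lambda_K$ with respect to $\mathbb P$. It has total mass at most one. Summing over $i$ gives

$$\mathbb P'(N_j\le T/2)\ge0.7-2Kd^{-2}\ge0.6.$$

**Step 4: the size of the advantage.**

**Lemma D.4.** *Let $\eta=c_1/\omega^2$ for a small absolute constant $c_1$. Outside a set of $\mathbb P'$-measure $0.1$, the network favors $j$ by $\epsilon=c\tau^2K^{3/2}\sqrt q/(\omega^4F_0)$.*

By (7), the event that the network is admissible and $R_T\ge\epsilon T/2$ has $\mathbb P'$-measure at least $1/2$. The density $\Lambda_K$ depends only on the parameters. So, by Lemma D.1, the event that the network is admissible and $R_T>\bar R$ has measure at most $1/100$. Hence

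$$\bar R\ge\frac{\epsilon T}2=\frac{c(Kq)^{3/2}T}{\omega^4\bar R}.$$

This gives $\bar R\ge c(Kq)^{3/4}\sqrt T/\log d$, and (c) follows. ∎

### D.5 Proof of Lemma D.2

Let $X_0$ be a Hadamard matrix of order $J$. For $s'\in\{\pm1\}^J$, the vector $w=X_0^{-1}s'$ has norm one and entries in $J^{-1}\mathbb Z$.

Suppose that $w$ has at least two nonzero entries, and let $y$ be a uniform sign vector. After the other coordinates of $y$ are fixed, the four possible values of $(y^\top w)^2$ are not all equal. Hence $\mathbb P(|y^\top w|=1)\le3/4$. Append $3J$ independent uniform rows to $X_0$. Since $2^J(3/4)^{3J}<1$, some choice of rows makes $Xw$ a sign vector only when $\pm w$ is a coordinate vector.

Now let $s$ be a sign vector other than the $\pm\chi_j$, and let $s'$ be its first $J$ entries. Then $s\ne XX_0^{-1}s'$. So some appended row $y$, with index $l$, satisfies $|s_l-y^\top X_0^{-1}s'|\ge1/J$. The linear functional inside the absolute value has norm $\sqrt2$ and vanishes on the column space. ∎

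### D.6 Proof of Lemma D.3

Let $\mathcal E$ be the event that all $\|g_l\|^2\le2q$ and $R_T\le\bar R$. By Lemma D.1, $\mathbb P(\mathcal E)\ge0.98$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^q$.

**Step 1: low regret limits exploration.** Let $\bar x_t$ be the component of $x_t$ in $\mathbb R^q$, and let $V\subset\mathbb R^q$ be the span of the $g_l$. Work on $\mathcal E$.

Every neuron is orthogonal to the complement $V^\perp$ of $V$ in $\mathbb R^q$. So $f(x_t)\le F(1-\|P_{V^\perp}\bar x_t\|^2)^{1/2}$, and

$$\tau^2\sum_t\|P_{V^\perp}\bar x_t\|^2\le2\tau^2\bar R/F\le4q.$$

The component of any $v_S$ in $\mathbb R^q$ has norm at most $U=2K\tau\sqrt{2q}$. Thus

$$f(x_t)\le F\sqrt{1-\|\bar x_t\|^2}+U\|\bar x_t\|\le F-F\|\bar x_t\|^2/4+U^2/F.$$

Since $T\tau^4/F_0^2\le q^2$, summing gives $\tau^2\sum_t\|\bar x_t\|^2\le8q+128K^2q^3\le d^5$. For $\Sigma=P_{V^\perp}+d^{-5}P_V$, we conclude that

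$$\tau^2\sum_t\bar x_t^\top\Sigma\bar x_t\le5q\quad\text{on }\mathcal E.\tag{11}$$

**Step 2: one row.** Fix $l\le2K$ and the other rows $g_{-l}$. Let $\mathcal L_\zeta(g)$ be the density of the actions and reward components when switch $l$ is built from $(g,\zeta)$ by (9). Here $\zeta$ need not be the rounded squared norm of $g$. Let $I_\zeta$ be the set of $g$ for which it is. Then

$$p(g_l\mid H,g_{-l})=Z_1Z_2,\qquad Z_1=\frac{\gamma(g_l)\mathcal L_{\zeta_l}(g_l)}{\int\gamma\mathcal L_{\zeta_l}},\qquad Z_2=\frac{\int\gamma\mathcal L_{\zeta_l}}{\int_{I_{\zeta_l}}\gamma\mathcal L_{\zeta_l}}.$$

The denominator of $Z_2$ is the joint density of $\zeta_l$ and the observations. For each fixed $\zeta$, the numerator integrates to one over the observations. Hence $\mathbb EZ_2\le2qd^4+1\le e^q$, and $Z_2\le e^{2q}$ except with probability $e^{-q}$.

To bound $Z_1$, introduce an auxiliary vector $z\sim N(0,\Sigma)$. Let $\delta_t(z)$ be the change in the mean reward at $x_t$ when $g_l$ is replaced by $g_l+z$ and $\zeta_l$ is held fixed. The ReLU is 1-Lipschitz, so $|\delta_t(z)|\le2\tau|z^\top\bar x_t|$. By (11), $\sum_t\mathbb E_z\delta_t^2\le20q$ on $\mathcal E$.

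Write the denominator of $Z_1$ as an expectation over $z$ and apply Jensen's inequality:

$$\log\int\gamma\mathcal L_{\zeta_l}\ge\mathbb E_z\log\big(\gamma\mathcal L_{\zeta_l}\big)(g_l+z)+\tfrac12\log\det(2\pi e\Sigma).$$

This holds pointwise, so the dependence of $\Sigma$ on the true rows causes no difficulty. Let $\xi_t'\sim N(0,1/2)$ be the noise in the reward component containing switch $l$. Then

$$\log Z_1\le\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det(2\pi e\Sigma)+\sum_t\big(\mathbb E_z\delta_t^2-2\xi_t'\,\mathbb E_z\delta_t\big).$$

Since $\dim V\le2K$, the first two terms total at most $5K\log d\le q$. Given all the rows, the process

$$\exp\Big(-\sum_{t'\le t}\big[2\xi'_{t'}\mathbb E_z\delta_{t'}+(\mathbb E_z\delta_{t'})^2\big]\Big)$$

is a martingale with mean one. Its final value is at most $e^q$ except with probability $e^{-q}$. On $\mathcal E$ this gives $\log Z_1\le42q$. Thus, on $\mathcal E$ and outside a set of probability $4Ke^{-q}$,

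$$p(g_l\mid H,g_{-l})\le e^{44q}\quad\text{for all }l.\tag{12}$$

By conditional independence, (12) is the required bound for the rows $b_i$.

**Step 3: the vectors $a_j$.** We use a consequence of Markov's inequality. If $Y$ has density $p$, and $p'$ is any other density, then $p'(Y)\le e^qp(Y)$ except with probability $e^{-q}$. The same holds for conditional densities.

First compare $p(g_l\mid H,g_1,\dots,g_{l-1})$ with the density in (12). The chain rule gives $p(A\mid H)\le e^{45Kq}$.

Next, extend the unit vectors $\chi_j/\sqrt K$ to a basis $\psi_1,\dots,\psi_K$ of $\mathbb R^K$, using an orthonormal basis of their orthogonal complement. Since $X^\top X\succeq JI$, this basis has determinant at least $2^{-J}$ in absolute value. Put $a_j=A^\top\psi_j$ for all $j\le K$. Comparing the product of the marginals with the joint density gives

$$\prod_{j\le K}p(a_j\mid H)\le e^q\,p(a_1,\dots,a_K\mid H)\le e^q2^{Jq}e^{45Kq}\le e^{46Kq}.$$

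Finally, each $a_j$ is standard Gaussian. Except with probability $Ce^{-cq}$, we have $\|a_j\|^2\le2q$ and $p(a_j\mid H)\ge e^{-q}\gamma(a_j)\ge e^{-3q}$.

All exceptional sets other than the complement of $\mathcal E$ have total probability at most $CKe^{-cq}$. So, with probability at least $0.9$, (12) holds and the numbers $\log p(a_j\mid H)+3q$ are nonnegative with sum at most $196Jq$.

Take $M=e^{2000}$. On this event, at most $J/10$ indices have $p(a_j\mid H)>M^q$, and at most one has $N_j>T/2$. At least $0.8J$ indices in $[J]$ therefore satisfy all the conditions defining $G$. Averaging over $j$ proves the lemma. ∎

### D.7 Proof of Lemma D.4

The marginal of $A$ under $\mathbb P'$ is dominated by its Gaussian law. The Hadamard rows give $|\chi_j^\top\chi_{j'}|\le3K/4$ for $j'\ne j$. By Gaussian concentration, the following hold outside a set of measure $0.01$:

* $\|g_l\|^2\le2q$ for $l\le K$;
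* $\|a_{j'}\|=\sqrt q+O(\sqrt{\log d})$ for all $j'\in[J]$;
* the unit vectors $\hat a_{j'}=a_{j'}/\|a_{j'}\|$ satisfy $|\hat a_j^\top\hat a_{j'}|\le0.8$ for $j'\ne j$.

Condition on such an $A$. The rows $b_i$ are then i.i.d. The coordinate $\hat a_j^\top b_i$ has law $\gamma_{\omega'}$, where $\omega'=\omega\|a_j\|/\sqrt q\in[\omega/2,2\omega]$. The orthogonal component is an independent standard Gaussian vector. By Lemma E.2,

$$\mathbb E|\hat a_j^\top b_i|\ge m_0+1/(8\omega^2).$$

For $j'\neq j$ and standard Gaussian $b$, the conditional variance of $\hat a_j^\top b$ given $\hat a_{j'}^\top b$ is at least $0.36$. The conditional mean of $\cos(\omega'\hat a_j^\top b)$ is thus at most $e^{-\omega^2/25}$ in absolute value. Consequently

$$\mathbb E|\hat a_{j'}^\top b_i|\le m_0\frac{1+e^{-\omega^2/25}}{1-e^{-\omega^2/8}}\le m_0+\frac1{16\omega^2}.$$

The density of $b_i$ is at most $4\gamma$, so all these variables are $C$-subgaussian. With probability at least $0.99$, every $\|B\hat a_{j'}\|_1$ with $j'\in[J]$ is within $C\sqrt{K\log d}$ of its mean.

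Also $BB^\top=(B\hat a_j)(B\hat a_j)^\top+B_\perp B_\perp^\top$, where $B_\perp$ is a standard Gaussian $K\times(q-1)$ matrix. Markov's inequality for the first term and Lemma E.4 for the second give $\|BB^\top-qI\|\le C\sqrt{Kq}$ with probability at least $0.98$. On this event all $\|b_i\|^2\le2q$, so the network is admissible. Moreover, $\|B^\top z\|^2=Kq+O(K^{3/2}\sqrt q)$ uniformly over sign vectors $z$.

Insert these estimates into (10), choosing $z=\operatorname{sign}(Ba_j)$ in group $j$. This set exceeds every optimal set outside group $j$, in squared norm, by at least

$$\tau^2K^{3/2}\sqrt q\,\Big(\frac\eta{8\omega^2}-C\eta^2-C\sqrt{\frac{\log d}K}\Big).$$

With $\eta=c_1/\omega^2$ and $K\ge d^{1/4}$, the bracket is at least $c/\omega^4$ for large $d$. ∎

## Appendix E. Useful Lemmas

**Lemma E.1** (Kiefer–Wolfowitz; Lattimore & Szepesvári, 2020, Theorem 21.1). *Let $\Phi$ be a compact set spanning $\mathbb R^n$. There is a probability measure $\mu$ on at most $n(n+1)/2$ points of $\Phi$ such that $\phi^\top\big(\sum_\psi\mu(\psi)\psi\psi^\top\big)^{-1}\phi\le n$ for all $\phi\in\Phi$.*

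**Lemma E.2.** *For $\omega$ larger than an absolute constant, the density of $\gamma_\omega$ is at most four times the standard normal density $\varphi$. Moreover, $Y\sim\gamma_\omega$ satisfies $\mathbb E|Y|\ge m_0+1/(2\omega^2)$.*

*Proof.* The density is $(1-\cos\omega y)\varphi(y)/(1-e^{-\omega^2/2})$, and the denominator lies in $[1/2,1]$. Three integrations by parts give

$$2\int_0^\infty y\varphi(y)\cos(\omega y)\,dy=-2\varphi(0)\,\omega^{-2}+O(\omega^{-3}).$$

The claim follows since $2\varphi(0)>1/2$. ∎

**Lemma E.3.** *Let $M\ge1$ and $0<\omega\le\sqrt q$. If $P,Q:\mathbb R^q\to[0,M^q]$ are integrable, then*

$$\Big|\iint P(a)Q(b)\,e^{\mathrm i\omega a^\top b/\sqrt q}\,da\,db\Big|\le e^{-\omega^2/(800M^4)}\big(1+\|P\|_1\|Q\|_1\big).$$

*Proof.* Let $\hat Q(y)=\int Q(b)e^{-2\pi\mathrm iy^\top b}db$. For conjugate exponents $1<p\le2\le p'$, Beckner (1975) proved

$$\|\hat Q\|_{p'}\le\big(p^{1/p}/p'^{\,1/p'}\big)^{q/2}\|Q\|_p.$$

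Put $s=\omega/\sqrt q$. By Hölder's inequality, the integral is at most $\|P\|_p(2\pi/s)^{q/p'}\|\hat Q\|_{p'}$ in absolute value. We have $p^{1/p}\le e^{1/p'}$ and $\|P\|_p\le M^{q/p'}\|P\|_1^{1/p}$, and likewise for $Q$. The integral is therefore bounded by

$$\Big(\frac{2\pi M^2\sqrt e}{s\sqrt{p'}}\Big)^{q/p'}\big(\|P\|_1\|Q\|_1\big)^{1/p}.$$

Choose $p'=e^3(2\pi M^2/s)^2\ge2$. The first factor becomes $e^{-q/p'}\le e^{-\omega^2/(800M^4)}$. The second is at most $1+\|P\|_1\|Q\|_1$. ∎

**Lemma E.4** (Vershynin, 2018, Theorem 4.6.1). *If $Y$ is a standard Gaussian $K\times n$ matrix with $K\le n$, then $\|YY^\top-nI\|\le C\sqrt{Kn}$ with probability at least $1-2e^{-K}$.*
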